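\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Di}{\,\mathrm d}
\newcommand{\gs}{\mathsf g}
\newcommand{\leb}{\mathsf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\Eval}{\mathsf{Eval}}

\begin{document}

\begin{flushleft}
\LARGE\sffamily\bfseries Sampling From the Wasserstein Barycenter of Two Nearly Gaussian Measures Takes Exponential Time
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textit{Abstract.}
We show that the Wasserstein barycenter of two measures that are easy to sample can be exponentially hard to sample.
Our main examples are smooth measures on $\RR^d$ with Poincar\'e constant at most $1+1/d$, whose densities lie between $d^{-C}$ and $1+1/d$ times the standard Gaussian density.
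Sampling from their barycenter, or estimating their Wasserstein distance, to inverse polynomial accuracy requires $2^{\Omega(d)}$ evaluations of the densities and their derivatives.
A second construction gives an exponential bound at constant accuracy, with one Gaussian marginal and with dimension-free Poincar\'e and variance inequalities.
A third shows NP-hardness for explicit measures with dimension-free Poincar\'e and Hessian bounds.
\end{quote}

\section{Introduction}

The Wasserstein barycenter of \citet{AC} averages probability measures by moving their mass. It is used in imaging, in fair learning, and to merge Bayesian posteriors. In the last application the measures live in high dimension and are known through their log-densities. For two measures with equal weights, the barycenter is the law of $(X_1+X_2)/2$, where $(X_1,X_2)$ is an optimal coupling for the quadratic cost.

A single measure of this kind can be sampled efficiently. If it satisfies a Poincar\'e inequality and its log-density has a bounded Hessian, Langevin methods need a number of gradients that is polynomial in these two constants, the dimension and the inverse accuracy \citep{CELSZ}. \citet{DLLT} proposed to escape the curse of dimensionality for barycenters in the same way. Their algorithm \textsf{BARYGD} moves particles along a kernelized gradient flow of a penalized transport cost $F^\alpha$. They proved that near-minimizers of $F^\alpha$ yield accurate barycenters under a Poincar\'e inequality and a variance inequality. They asked for a rate of convergence, and for other ways to minimize $F^\alpha$. Related dynamics on couplings have since been studied at the mean-field level \citep{CLP,CHBM,FSZ}, and efficient transports are known for product spaces \citep{BEMN}. The underlying question is whether a barycenter is easy to sample whenever its marginals are.

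The known lower bounds do not answer it. The NP-hardness theorem of \citet{AB} needs a growing number of marginals. The \#P-hardness theorem of \citet{TSK} concerns exponentially small errors. Statistical lower bounds \citep{NR} allow only independent samples, and evaluating the densities can help enormously: it brings the cost of estimating the total variation distance down to a number of queries that does not depend on the domain \citep{CR}. Finally, the lower bounds for matchings \citep{BRR} and for the earth mover's distance \citep{ABRR} concern an unknown graph or metric. Here the metric is Euclidean and known in advance.

\paragraph{Contributions.}
We answer the question negatively, already for two marginals.

Theorem~\ref{thm:main}, our main result, is an unconditional $2^{\Omega(d)}$ lower bound for measures that rejection sampling from the Gaussian produces in $1+o(1)$ trials. For these measures, Monte Carlo methods estimate the total variation distance, the relative entropy and the scores used by diffusion models with polynomially many queries. The difficulty therefore lies in the optimal coupling itself.

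Theorem~\ref{thm:hyp} treats the hypotheses of \citet{DLLT}, with all the constants in their error bound independent of $d$. It rules out a polynomial guarantee for \textsf{BARYGD}, and for any other method of minimizing $F^\alpha$, under those hypotheses. Theorem~\ref{thm:np} gives NP-hardness for explicit, well-conditioned measures.

The proof of Theorem~\ref{thm:main} hides an exponentially large matching problem in a thin slab of Gaussian space. Its combinatorial pattern, an alternating chain camouflaged by decoys of small mass, is due to \citet{BRR}, which is the closest earlier work. We give a self-contained analysis that allows a number of levels proportional to the logarithm of the size of the graph, and the stronger queries that the geometry forces on us. We then realize the graph by two densities that stay within a polynomial factor of the Gaussian.

\paragraph{Organization.}
Section~\ref{sec:bary} recalls what we need about barycenters. Section~\ref{sec:results} states the lower bounds, and Section~\ref{sec:construction} builds the measures of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} discusses their limits. All proofs are in Appendix~\ref{sec:proofs}.

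\paragraph{Notation.}
We identify absolutely continuous measures with their densities, and write $\gs$ for the standard Gaussian density. The Poincar\'e constant $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu u\le C\int|\nabla u|^2\Di\mu$ for all smooth $u$. We set $M_2(\mu)=\int|x|^2\Di\mu$. Matrix norms are operator norms, and constants in $O(\cdot)$ are absolute.

\section{Wasserstein barycenters}\label{sec:bary}

Let $\mu_1,\mu_2$ be densities on $\RR^d$ with finite second moments. Their barycenter $b$ is the unique minimizer of
\[
\mathcal B(\nu)=\tfrac12W_2^2(\nu,\mu_1)+\tfrac12W_2^2(\nu,\mu_2),
\]
and $\mathcal B(b)=\frac14W_2^2(\mu_1,\mu_2)$ \citep{AC}. The pair satisfies a \emph{variance inequality} with constant $k$ if $\mathcal B(\nu)-\mathcal B(b)\ge kW_2^2(\nu,b)$ for all $\nu$. For two marginals, the functional of \citet{DLLT} is
\[
F^\alpha(\gamma)=\frac14\int|x_1-x_2|^2\Di\gamma+\frac\alpha2\sum_{i=1}^2\chi^2(\gamma_i\,|\,\mu_i),
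\]
where $\gamma$ is a probability measure on $\RR^d\times\RR^d$ with marginals $\gamma_1,\gamma_2$.

The parallelogram identity, applied to the optimal coupling, gives
\begin{equation}\label{eq:par}
W_2^2(\mu_1,\mu_2)=2M_2(\mu_1)+2M_2(\mu_2)-4M_2(b).
\end{equation}
A sampler for $b$ can thus be used to estimate the distance.

\begin{lemma}\label{lem:red}
Suppose that $\int|x|^4\Di\mu_i\le S^2$ for $i=1,2$, and let $0<\delta<1$. Let $\hat b$ satisfy $W_2(\hat b,b)\le\delta^{3/2}\sqrt S$ or $\mathrm{TV}(\hat b,b)\le\delta^2$. Then $O(\delta^{-4})$ independent samples from each of $\hat b,\mu_1,\mu_2$ determine $W_2^2(\mu_1,\mu_2)$ within $11\delta S$, with probability at least $9/10$.
\end{lemma}

\section{Lower bounds for sampling}\label{sec:results}

\subsection{Definition of the problem}

The input is a pair of smooth potentials $V_1,V_2$, and $\mu_i\propto e^{-V_i}$. A \emph{query} at $x\in\RR^d$ returns the values of $V_1$, $V_2$ and all their derivatives at $x$. Algorithms may be randomized and adaptive, and computation between queries is free. We count queries in the worst case. A \emph{sampler} returns one random point, whose law we denote by $\hat b$.

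\subsection{Nearly Gaussian marginals}

Let $\mathcal C_d(C)$ be the class of $C^\infty$ potentials $V$ on $\RR^d$ with $|\int e^{-V}-1|\le1/d$ for which $\mu\propto e^{-V}$ satisfies
\[
d^{-C}\le\frac\mu\gs\le1+\frac1d,\qquad C_P(\mu)\le1+\frac1d,\qquad\sup_x\|\nabla^2V(x)\|\le d^C.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all large $d$.
\begin{enumerate}
\item[(i)] An algorithm that, for all $V_1,V_2\in\mathcal C_d(C)$, estimates $W_2(\mu_1,\mu_2)$ within $d^{-C}$ with probability $2/3$ makes at least $2^{d/7}$ queries.
\item[(ii)] A sampler that, for all $V_1,V_2\in\mathcal C_d(C)$, achieves $W_2(\hat b,b)\le d^{-C}$ or $\mathrm{TV}(\hat b,b)\le d^{-C}$ makes at least $2^{d/8}$ queries.
\end{enumerate}
\end{theorem}

The exponent in (i) is optimal up to a factor $O(\log d)$, since $d^{O(d)}$ values on a grid determine both measures to the required accuracy. Evaluating the Brenier map with error $d^{-C}$ in $L^2(\mu_1)$ is also exponentially hard, because this would give a sampler for $b$.

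\subsection{Constant accuracy}

\begin{theorem}\label{thm:hyp}
There are absolute constants $c,C>0$ with the following property. For all large even $d$, there are an isotropic Gaussian $\mu_1$ and a family of smooth measures $\mu_2\propto e^{-V_2}$ on $\RR^d$ such that:
\begin{enumerate}
\item[(i)] $C_P(\mu_1)$, $C_P(\mu_2)$ and $W_2(\mu_1,\mu_2)$ are at most $C$, and the variance inequality holds with constant $c$;
\item[(ii)] $\|\nabla^2V_2\|\le Cd^2$, and an exact sample from $\mu_2$ costs one query;
\item[(iii)] a sampler that achieves $W_2(\hat b,b)\le c$ on the whole family makes at least $2^{d/40}$ queries.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
There are absolute constants $\alpha_0,\varepsilon_0>0$ such that the following holds for $\alpha\ge\alpha_0$. An algorithm that, on this family, returns a random pair whose law $\gamma$ satisfies $F^\alpha(\gamma)\le\inf F^\alpha+\varepsilon_0$ makes at least $2^{d/40}$ queries.
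\end{corollary}

For \textsf{BARYGD}, the number of particles times the number of iterations must therefore be exponential in $d$, whatever the kernel, the step sizes and the penalization schedule.

Our last result makes the Hessian bound dimension-free and gives the algorithm a formula for each potential.

\begin{theorem}\label{thm:np}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute $c>0$ such that for every $A>1$ there is $\kappa<\infty$ with the following property. Consider pairs of potentials with $C_P(\mu_i)\le\kappa$ and $\|\nabla^2V_i\|\le\kappa$, given explicitly as sums of elementary functions of at most four coordinates. No randomized polynomial-time algorithm approximates $W_2(\mu_1,\mu_2)$ within a factor $A$ for all such pairs, and none samples with $W_2(\hat b,b)\le c\sqrt d$.
\end{theorem}

\section{Construction}\label{sec:construction}

We define two distributions on pairs of potentials, indexed by $+$ and $-$. Each pair encodes a random graph, which has an almost perfect fractional matching only in the case $+$.

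\paragraph{Parameters.}
Set
\[
p=\frac2{4d+5},\quad q=\frac p{2d+2},\quad\eta=\frac q4,\quad\theta=\frac{\eta^2}{64},\quad\beta=d^{-9},\quad\Delta=\frac{2d^2}{\theta\beta^2},\quad\Lambda=\frac{d\Delta}q.
\]
Let $M=2^m$ be the least power of two above $d\Lambda^2/\beta$, and set
\[
w=d^{-3},\quad\epsilon=\frac{w^2}{d^4\Lambda^2M},\quad E=\frac{w^2\epsilon(1-9w)^d}M,\quad r=\frac E{d^4},\quad\ell=r^2.
\]
All these numbers lie between $d^{-O(1)}$ and $d^{O(1)}$. Finally, let $n=d-2-m=d-O(\log d)$ and $N=2^n$.

\paragraph{The types.}
At each level $j\in\{0,\dots,d\}$ there are three types $A_j,B_j,D_j$. Their probabilities are $\pi(A_j)=\pi(B_j)=p$ and $\pi(D_j)=q$. The decoys $D_j$ have total mass $p/2$. Define symmetric matrices $J^\pm$ on the types by
\begin{align*}
J(A_j,B_j)&=p\,(1-(j+1)\eta-\theta),&J(A_j,B_{j+1})&=\theta p\quad(j<d),\\
J(t,D_j)&=\eta\,\pi(t)\quad(t\ne D_j\text{ of level}\ge j),&J(B_0,B_0)&=\theta p.
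\end{align*}
In the case $+$, put $J(A_d,A_d)=\theta p$. In the case $-$, add $\theta p$ to $J(A_d,D_d)$ instead. Choose $J(D_j,D_j)$ so that the row of $D_j$ sums to $q$. The other entries of that row sum to at most $\eta+\theta$, so $J(D_j,D_j)\ge q/2$. All remaining entries vanish.

The row sums of $J$ are given by $\pi$. Hence $P(t,t')=J(t,t')/\pi(t)$ is a Markov kernel, and $K(t,t')=P(t,t')/\pi(t')$ is symmetric, with
\begin{equation}\label{eq:K}
K\le1/q,\qquad\sum_{t'}K(t,t')\pi(t')=1\quad\text{for every }t.
\end{equation}

\paragraph{The graph.}
Give the vertices $u\in\{0,1\}^n$ independent types $t_u\sim\pi$. A vertex is \emph{marked} if its type is $B_0$. Given the types, for each ordered pair $(u,v)$ and each color $c\in\{0,1\}^m$, draw an independent Poisson number of \emph{arcs} $(u,v,c)$, with mean $\Delta K(t_u,t_v)/(NM)$.

The \emph{route} of an arc is the bit-fixing path $(v_1,\dots,v_i,u_{i+1},\dots,u_n)$, $0\le i\le n$, familiar from hypercube routing \citep{VB}. A \emph{probe} at $x\in\{0,1\}^n$ tells whether $x$ is marked and lists the arcs whose route visits $x$.

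\paragraph{The maze.}
Write the vertices of the $d$-cube as $s=(x,y,c)\in\{0,1\}^n\times\{0,1\}^2\times\{0,1\}^m$. The \emph{left room} of $x$ is the subcube $(x,00,\cdot)$, and its \emph{right room} is $(x,11,\cdot)$. The \emph{wire} of an arc $(u,v,c)$ consists of the points $(x,01,c)$ with $x$ on its route. Give each edge $e$ of the $d$-cube a weight:
\begin{itemize}
\item $\omega_e=0$ if $e$ lies inside a room or joins consecutive points of a wire;
\item $\omega_e=1$ if, for some arc $(u,v,c)$, $e$ joins $(u,00,c)$ to $(u,01,c)$, or $(v,01,c)$ to $(v,11,c)$;
\item $\omega_e=3$ otherwise.
\end{itemize}
For each unmarked $x$, put $a_1(x,00,0)=1$ and $a_2(x,11,0)=1$. The supply $a_1$ and the demand $a_2$ vanish elsewhere.

\paragraph{The densities.}
Identify $s$ with the orthant whose signs are $\bar s_i=(-1)^{s_i}$. For a vertex $s$, and an edge $e$ at $s$ in direction $i$, let
\begin{align*}
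C_s&=\{x:\ 3w\le\bar s_jx_j\le1-6w\text{ for all }j\},\\
\Omega_e&=\{x:\ \omega_ew\le|x_i|\le1-6w,\ \ 3w\le\bar s_jx_j\le1-6w\text{ for all }j\ne i\}.
\end{align*}
Thus $\Omega_e$ is a bar that contains two adjacent cells and is cut by a gap of width $2\omega_ew$. Put $\Omega=\bigcup_e\Omega_e$. Let $\leb$ be $2^{-d}$ times Lebesgue measure. Each cell has the same measure $v_0$, and $E=4w^2\epsilon v_0N$. For $i=1,2$, set
\[
h_i^0=\one_\Omega+\epsilon\sum_sa_i(s)\one_{C_s},\qquad h_i=h_i^0*\psi_r,
\]
where $\psi_r$ is the $d$-fold product of a fixed smooth probability density, rescaled to have support in $[-r,r]$.

We tile a slab with small copies of this picture. Let $\chi:\RR^d\to[0,1]$ be a product of standard smooth cutoffs, equal to $1$ on $[-1+w,1-w]^d$ and supported in $[-1+w/2,1-w/2]^d$. Let $\mathcal Z=\{z\in2\ell\mathbb Z^d:z_1=0,\ |z|\le d\}$. The potentials are defined by
\begin{equation}\label{eq:dens}
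e^{-V_i(x)}=\gs(x)\Big[1-(1-r)\sum_{z\in\mathcal Z}\chi\Big(\frac{x-z}\ell\Big)\Big]+\sum_{z\in\mathcal Z}\gs(z)\,h_i\Big(\frac{x-z}\ell\Big).
\end{equation}

Moving a small mass across a gap has a cost linear in that mass, while moving it along an uncut bar has a quadratic cost. To first order in $\epsilon$, the squared Wasserstein distance is therefore the cost of a flow through the maze with edge lengths $\omega_e^2$.

\section{Conclusion}\label{sec:conclusion}

The assumptions that make a measure easy to sample do not make the barycenter of two such measures easy to sample, even with a variance inequality.

Our results have limits. The exponent $C$ in Theorem~\ref{thm:main} is large, and we have not tried to reduce it. We prove the variance inequality only for the measures of Theorem~\ref{thm:hyp}. Our examples do not cover two log-concave marginals, nor densities within a constant factor of the Gaussian on both sides. We also do not know whether an exponential query bound holds when the Poincar\'e constants and the Hessians are both bounded by absolute constants.

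\appendix

\section{Proofs}\label{sec:proofs}

We use three standard facts \citep{BGL}. Poincar\'e inequalities tensorize. An $L$-Lipschitz map multiplies $C_P$ by at most $L^2$. A $1$-strongly log-concave measure has $C_P\le1$. Throughout, $d$ is large.

\subsection{Proof of Lemma~\ref{lem:red}}

By convexity, $\int|x|^4\Di b\le S^2$. The function $h(x)=\min(|x|^2,S/\delta)$ satisfies $0\le|x|^2-h(x)\le\delta|x|^4/(4S)$. Replacing $|x|^2$ by $h$ in \eqref{eq:par} thus costs at most $2\delta S$. Since $h$ is $2\sqrt{S/\delta}$-Lipschitz with values in $[0,S/\delta]$, replacing $b$ by $\hat b$ costs at most $8\delta S$. By Chebyshev's inequality, $O(\delta^{-4})$ samples bring the remaining error below $\delta S$ with probability $9/10$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Main steps}

We first check that the potentials are admissible and that they reveal no more than probes do.

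\begin{lemma}\label{lem:reg}
For every outcome of the graph, $V_1,V_2\in\mathcal C_d(C)$ with $C$ absolute, and $\int e^{-V_1}=\int e^{-V_2}=1+O(\ell)$. Every query can be answered with two probes.
\end{lemma}

Next we show that probes cannot distinguish the two cases. We begin with the \emph{forest game}. A player adaptively creates at most $H$ vertices. Each is either a new root, with type drawn from $\pi$, or a child of an existing vertex of type $t$, with type drawn from $P(t,\cdot)$. The player learns only which vertices are marked.

\begin{lemma}\label{lem:forest}
The laws of the player's view under $P^+$ and $P^-$ are within $(2H/\eta)(\eta/8)^d$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:probe}
For an algorithm making at most $N^{1/6}$ probes, the laws of the output in the cases $+$ and $-$ are within $o(1)$ in total variation.
\end{lemma}

Finally, we separate the two cases, first in the maze and then in $\RR^d$.

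\begin{lemma}\label{lem:flow}
With probability $1-O(1/d)$, the following holds.
\begin{enumerate}
\item[$(+)$] There are $a_1',a_2'\ge0$ with $\sum_s|a_i'(s)-a_i(s)|\le\beta N$, and a flow $f$ on the $d$-cube with net outflow $a_1'-a_2'$, such that $|f_e|\le3\Lambda$ and $\sum_e\omega_e^2|f_e|\le(2-2p+O(\beta))N$.
\item[$(-)$] There is $\varphi:\{0,1\}^d\to[-1,2]$ that changes by at most $\omega_e^2$ along each edge $e$, such that $\sum_s\varphi(s)(a_1(s)-a_2(s))\ge(2-2p+p/2-O(\beta))N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gap}
There is a number $U=d^{-O(1)}$, depending only on $d$, such that on these events
\[
\frac{W_2^2(\mu_1,\mu_2)}U\le2-2p+O(d^{-2})\quad(+),\qquad
\frac{W_2^2(\mu_1,\mu_2)}U\ge2-2p+\frac p2-O(d^{-2})\quad(-).
\]
\end{lemma}

\subsubsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
Let $\rho_i=e^{-V_i}/\gs$. It equals $1$ outside the slab $\{|x_1|<\ell\}$, whose Gaussian measure is at most $\ell$. On the tile $z+\ell[-1,1]^d$ we have $|\log(\gs(z)/\gs(x))|\le2\ell d^{3/2}$. Moreover, $\chi=1$ on the support of $h_i$. Hence
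\[
r\le\rho_i\le r+(1+\epsilon)e^{2\ell d^{3/2}}\le1+d^{-2}.
\]
This gives the bounds on the masses and on $\mu_i/\gs$. The two masses agree because $\sum a_1=\sum a_2$. The first two derivatives of $\rho_i$ are bounded by $d^{O(1)}$, and $\rho_i\ge r$, so $\|\nabla^2V_i\|\le d^{O(1)}$.

\emph{Poincar\'e inequality.} For a smooth function $u$ on $\RR$, let
\[
\mathcal E(u)=\int_{|t|\ge\ell}u'^2\,\gs+r\int_{|t|<\ell}u'^2\,\gs .
\]
Since $\ell=r^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
|u(\ell)-u(-\ell)|^2=O(r)\,\mathcal E(u),\qquad|u(t)-u(t')|^2=O(1)\,\mathcal E(u)\quad(|t|,|t'|\le2).
\end{equation}
Add $u(\ell)-u(-\ell)$ to $u$ on $(-\infty,-\ell]$, and glue this half-line to $[\ell,\infty)$. The glued density $\gs(|t|+\ell)$ is $1$-strongly log-concave. With the first bound in \eqref{eq:osc}, we obtain
\[
\min_a\int_{|t|\ge\ell}(u-a)^2\gs\le(1+O(\sqrt r))\,\mathcal E(u).
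\]
Tensorize with the other coordinates. For each smooth $u$ on $\RR^d$, there is then a constant $a$ with
\[
\int_{|x_1|\ge\ell}(u-a)^2e^{-V_i}\le(1+O(\sqrt r))\int|\nabla u|^2e^{-V_i}.
\]
Inside the slab, use the second bound in \eqref{eq:osc} along the first coordinate, and average over $t'\in[1,2]$. The integral of $(u-a)^2e^{-V_i}$ over the slab is then $O(\ell)\int|\nabla u|^2e^{-V_i}$. Thus $C_P(\mu_i)\le1+O(\sqrt r)\le1+1/d$.

\emph{Locality.} To answer a query it suffices to know $h_1,h_2$ near one point $y$. If two coordinates of $y$ lie in $(-2w,2w)$, the cube $y+[-w,w]^d$ misses $\Omega$, and both functions vanish near $y$. Otherwise this cube meets at most two orthants. In the orthant $s$, the functions $h_i^0$ are determined by $a_i(s)$ and the weights of the edges at $s$. A probe at the first block of $s$ reveals these.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forest}}]
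We generate the types lazily, in the spirit of coupling from the past \citep{PW}, and show that level $d$ is almost never needed.

Attach independent uniform variables $U_{v,0},\dots,U_{v,d}\in[0,1]$ to each vertex $v$. Its type is selected in stages. If no type has been selected before stage $j$, then $U_{v,j}$ selects $A_j$, $B_j$, $D_j$ or ``higher''. The probabilities are those of $P(t,\cdot)$ conditioned on level $\ge j$, where $t$ is the type of the parent. For a root we use $\pi$ instead.

If $t$ has level $\ge j$, then $P(t,D_i)\ge\eta$ for all $i\le j$. If $t$ has level $>j$, these are equalities, and the only other transition to a level $\le j$ is $P(B_{j+1},A_j)=\theta$. Put $\eta_j=\eta/(1-j\eta)\ge\eta$ and $\theta_j=\theta/(1-j\eta)\le2\theta$. We can therefore arrange stage $j$ as follows.
\begin{itemize}
\item If $t$ has level $\ge j$, the event $U_{v,j}\le\eta_j$ selects $D_j$.
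\item If $t$ has level $>j$, the event $U_{v,j}>\eta_j$ selects ``higher'', except that it selects $A_j$ when $t=B_{j+1}$ and $U_{v,j}\le\eta_j+\theta_j$.
\end{itemize}
The kernels $P^\pm$ differ only between types of level $d$, so we may use the same rules for both at all stages $j<d$.

The procedure $\Eval(v,j)$ returns the type of $v$ if its level is at most $j$, and $*$ otherwise. Results are stored, so each pair $(v,j)$ is executed at most once. Set $\Eval(v,-1)=*$, and let $v'$ be the parent of $v$.
\begin{enumerate}
\item Call $\Eval(v,j-1)$. If the result is a type, return it.
\item Unless $v$ is a root, call $\Eval(v',j-1)$. Read $U_{v,j}$. If $v$ is a root, or that call returned a type, or $U_{v,j}\le\eta_j$, the answer is determined; return it.
\item Call $\Eval(v',j)$. If it returns a type, or $U_{v,j}>\eta_j+\theta_j$, the answer is determined; return it.
\item Call $\Eval(v',j+1)$. This tells whether $v'$ has type $B_{j+1}$, which determines the answer.
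\end{enumerate}
Each call moves to the parent or lowers the level at the same vertex, so the recursion terminates. Step 4 is never reached when $j=d$. To answer the player, we call $\Eval(v,0)$ at each new vertex.

Let $n_j\le H$ be the expected number of executions at level $j$, and let $n_{-1}=n_{d+1}=0$. When $U_{v,j}$ is read, it is independent of everything that has happened, including the player's choices. An execution therefore reaches step 3 with conditional probability at most $1-\eta$, and step 4 with conditional probability at most $2\theta$. Counting calls by their origin gives
\[
n_j\le H\one_{j=0}+2n_{j+1}+(1-\eta)n_j+2\theta n_{j-1}.
\]
Multiply by $(8/\eta)^j$ and sum. For $S=\sum_j(8/\eta)^jn_j$ we obtain
\[
\eta S\le H+\Big(\frac\eta4+\frac{16\theta}\eta\Big)S=H+\frac\eta2S.
\]
Hence $n_d\le(2H/\eta)(\eta/8)^d$. With the same random variables, the runs under $P^+$ and $P^-$ coincide until the first call at level $d$. Markov's inequality concludes the proof.
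\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:probe}}]
We may assume that the algorithm is deterministic. Put $Q=N^{1/6}$ and $H=N^{1/5}$. A probe at $x$ reads the mark of $x$ and then lists the arcs in the rectangles
\[
R_{x,i}=\{(u,v):u_{>i}=x_{>i},\ v_{\le i}=x_{\le i}\},\qquad0\le i\le n.
\]
Each rectangle has $N$ pairs, and its only diagonal pair is $(x,x)$. For an arc in $R_{x,i}$, call $v$ the \emph{far} endpoint if $i\le n/2$, and $u$ otherwise. The far endpoint ranges over at least $\sqrt N$ values. Call a vertex \emph{touched} once it has been probed or has appeared in a listed arc.

\emph{An ideal experiment.} Draw the arcs with the constant mean $\Delta/(NM)$, and generate types through the forest game. An untouched probed vertex becomes a root. Newly listed arcs are processed in a fixed order: the near endpoint becomes a root if it is untouched, and the far endpoint becomes its child. We abort if the far endpoint is already touched, or if more than $H$ vertices would be touched. By Lemma~\ref{lem:forest}, the algorithm's views in the two ideal experiments are within $o(1)$.

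Given the past, the new arcs of a rectangle form a subset of a Poisson$(\Delta)$ number of independent uniform pairs. The expected number of touched vertices is therefore at most $3d\Delta Q$. In one rectangle, a far endpoint equals a touched vertex or another endpoint with probability at most $(\Delta(H+1)+2\Delta^2)/\sqrt N$. So the probability of aborting is at most
\[
\frac{3d\Delta Q}H+dQ\,\frac{\Delta(H+1)+2\Delta^2}{\sqrt N}=o(1).
\]

\emph{Comparison.} We bound the likelihood ratio from one side, as in \citet{Pat}. Record the answers together with the types of the touched vertices. Fix a possible ideal record without abort. Let $W$ be its set of touched vertices, $\mathcal F$ its forest of arcs, and $R$ the union of its rectangles. Since $P(t,t')=K(t,t')\pi(t')$ and $K$ is symmetric, its ideal probability is $G\exp(-\Delta|R|/N)$, where
\[
G=\prod_{u\in W}\pi(t_u)\prod_{(u,v,c)\in\mathcal F}\frac{\Delta K(t_u,t_v)}{NM}.
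\]
Its probability in the real experiment is
\[
G\cdot\EE\Big[\exp\Big(-\frac\Delta N\sum_{(u,v)\in R}K(t_u,t_v)\Big)\,\Big|\,(t_u)_{u\in W}\Big].
\]
A pair in $R\setminus W^2$ is not diagonal, so its term has conditional mean $1$ by \eqref{eq:K}. There are at most $H^2$ other terms, each at most $1/q$. By Jensen's inequality, the real probability is at least $\exp(-\Delta H^2/(qN))=1-o(1)$ times the ideal one. Summing over records shows that the real and ideal experiments are within $o(1)$, in each case.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:flow}}]
By Hoeffding's inequality, with probability $1-O(1/d)$ each type $t$ occurs $(1\pm\beta/d)\pi(t)N$ times. Condition on such types. By \eqref{eq:K}, the number of routes through a given $x$ is Poisson with mean at most $\Lambda$. For a given color, its mean is at most $\Lambda/M$.

\emph{Case $+$.} Pair the unmarked types by
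\[
A_j\leftrightarrow B_{j+1}\quad(j<d),\qquad A_d\leftrightarrow A_d,\qquad D_j\leftrightarrow D_j.
\]
Partners $t,t'$ satisfy $P(t,t')=P(t',t)\ge\theta$. Give an arc between partners the mass $1/(\Delta P(t,t'))\le1$, and give the other arcs mass $0$. Let $a_1'(x,00,0)$ and $a_2'(x,11,0)$ be the total masses leaving and entering $x$, and let $a_i'$ vanish elsewhere. For marked $x$, both masses are $0$. For unmarked $x$, each is a rescaled Poisson variable whose expected distance from $1$ is at most
\[
\beta/d+\sqrt{2/(\Delta\theta)}=2\beta/d.
\]
Markov's inequality gives $\sum_s|a_i'-a_i|\le\beta N$ with probability $1-O(1/d)$.

Send the mass of $(u,v,c)$ along a simple path from $(u,00,0)$ to $(v,11,0)$ that uses the left room of $u$, the wire and the right room of $v$. This path has two edges of weight $1$, and its other edges have weight $0$. The cost of the flow is thus at most $2\sum a_1'=(2-2p+O(\beta))N$. An edge at $(x,y,c)$ is used only by arcs whose route visits $x$. Except with probability $Ne^{-\Lambda}$, there are at most $3\Lambda$ such arcs for every $x$.

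\emph{Case $-$.} The expected number of pairs of distinct wires that meet is at most $NM(\Lambda/M)^2\le\beta N/d$. Call a vertex \emph{clean} if no wire of an arc leaving it meets another wire. With probability $1-O(1/d)$, all but $2\beta N$ vertices are clean.

Let $\mathcal A$ be the set of clean vertices with a type in $\{A_0,\dots,A_d\}$, and let $\mathcal N$ be the set of heads of the arcs leaving $\mathcal A$. In this case no arc joins two $A$-types. The unmarked vertices of $\mathcal N$ are therefore decoys or have a type in $\{B_1,\dots,B_d\}$. Hence
\begin{equation}\label{eq:hall}
|\mathcal A|\ge\big((d+1)p-O(\beta)\big)N,\qquad|\{v\in\mathcal N\text{ unmarked}\}|\le\big(dp+p/2+O(\beta)\big)N.
\end{equation}
Let $\mathcal S$ be the union of the left rooms of $\mathcal A$, the wires of the arcs leaving $\mathcal A$, and the right rooms of $\mathcal N$. Define
\[
\varphi(x,y,c)=\one_{y=00}-\one_{y=11}+\one_{\mathcal S}(x,y,c).
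\]
By cleanness, a wire lies in $\mathcal S$ if its arc leaves $\mathcal A$, and is disjoint from $\mathcal S$ otherwise. So $\varphi$ is constant on rooms and on wires. It drops by exactly $1$ from a left room to an attached wire, and by $0$ or $1$ from a wire to its right room. On the remaining edges it changes by at most $3\le\omega_e^2$. Finally, there are $(1-p+O(\beta))N$ unmarked vertices, so \eqref{eq:hall} gives the stated bound on $\sum\varphi\,(a_1-a_2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
Let $\Gamma=(2\ell)^d\sum_{z\in\mathcal Z}\gs(z)$ and $U=\ell^2\Gamma E$. The tiles lie in the slab and cover its intersection with the ball of radius $d-1$, so $\Gamma$ is of order $\ell$. The function $h_i^0$ is constant on the cells of a grid with $O(1)$ breakpoints per coordinate. Hence
\begin{equation}\label{eq:moll}
\|h_i-h_i^0\|_{L^1(\leb)}=O(dr)=O(E/d^3).
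\end{equation}
The common mass of $e^{-V_1}$ and $e^{-V_2}$ is $1+O(\ell)$, so we may work with these unnormalized measures.

\emph{Case $+$.} Define $h_i'$ like $h_i^0$, with $a_i'$ in place of $a_i$. Orient each edge $e=(s,s')$ so that $f_e\ge0$, and put $\zeta_e=\epsilon df_e\le1$. Almost every point lies in at most $d$ bars. There is thus a function $h\ge0$ with
\[
h_1'=h+\frac1d\sum_e\one_{\Omega_e},\qquad h_2'=h+\frac1d\sum_{e=(s,s')}\big(\one_{\Omega_e}-\zeta_e\one_{C_s}+\zeta_e\one_{C_{s'}}\big).
\]
Leave $h$ in place, and couple the two terms of index $e$ monotonically along the lines parallel to $e$.

Consider one such line, with Lebesgue measure, and close its gap. The source becomes Lebesgue measure on an interval, and the two distribution functions differ by at most $\zeta_e$. Every point therefore moves by at most $\zeta_e$. A mass $\zeta_e(1-9w)$ crosses the gap. With the gap reopened, the cost on the line is at most
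\[
\zeta_e(1-9w)(2\omega_ew+\zeta_e)^2+2\zeta_e^2\le4\omega_e^2w^2\zeta_e(1-9w)+4\zeta_e^2.
\]
Integrate over the lines and sum over the $d2^{d-1}$ edges. We obtain a coupling $\gamma'$ of $h_1'\leb$ and $h_2'\leb$ with cost at most
\[
4w^2\epsilon v_0\sum_e\omega_e^2f_e+18\epsilon^2d^2\Lambda^2\le E\big(2-2p+O(d^{-2})\big).
\]

By \eqref{eq:moll}, the distances $\|h_i-h_i'\|_{L^1(\leb)}$ are bounded by some $\delta=O(dr+\epsilon v_0\beta N)=O(E/d^3)$. Multiply $\gamma'$ by $\min(1,h_1/h_1')(x)\cdot\min(1,h_2/h_2')(x')$. This removes mass at most $2\delta$ and leaves marginals below $h_1\leb$ and $h_2\leb$. The uncovered parts of these two measures have the same mass, at most $3\delta$. Coupling them arbitrarily inside $[-1,1]^d$ costs at most $12d\delta=O(E/d^2)$.

Use the resulting coupling in every tile, and leave the first term of \eqref{eq:dens} in place. This multiplies the cost by $\ell^2\Gamma$ and proves the upper bound.

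\emph{Case $-$.} Regard $\varphi$ as a function on $\RR^d$ that is constant on orthants. We claim that
\begin{equation}\label{eq:dual}
4w^2|\varphi(x)-\varphi(x')|\le|x-x'|^2\qquad(x,x'\in\Omega).
\end{equation}
If the two orthants are joined by an edge $e$, then $|x-x'|\ge2\omega_ew$, which suffices. Suppose instead that the signs differ in two coordinates. Each point has absolute value at least $3w$ in one of these, so $|x-x'|^2\ge18w^2$. Since $\varphi$ has oscillation at most $3$, this proves \eqref{eq:dual}.

Define $\Phi_1,\Phi_2:\RR^d\to[-1,2]$ as follows. On $z+\ell\Omega$, both equal $\varphi((x-z)/\ell)$. On the rest of $z+\ell[-1+w,1-w]^d$, which we call the walls, set $\Phi_1=-1$ and $\Phi_2=2$. On the remaining exterior set, let both vanish. Each copy of $\Omega$ is at distance at least $5w\ell$ from the exterior and from the other copies. With \eqref{eq:dual}, this gives
\[
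4w^2\ell^2\big(\Phi_1(x)-\Phi_2(x')\big)\le|x-x'|^2\qquad\text{for all }x,x'.
\]
Every coupling thus costs at least $4w^2\ell^2(\int\Phi_1e^{-V_1}-\int\Phi_2e^{-V_2})$. The first term of \eqref{eq:dens} contributes to this difference only on the walls, where it has mass $O(r\Gamma)$. In the second term we replace $h_i$ by $h_i^0$, using \eqref{eq:moll}. The cost is then at least
\[
4w^2\ell^2\Gamma\Big(\epsilon v_0\sum_s\varphi(s)\big(a_1(s)-a_2(s)\big)-O(dr)\Big)\ge U\Big(2-2p+\frac p2-O(d^{-2})\Big).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $p$ is of order $1/d$, Lemmas~\ref{lem:flow} and~\ref{lem:gap} separate the values of $W_2$ in the two cases by an inverse polynomial, with probability $1-o(1)$. For large $C$, an estimator as in (i) therefore distinguishes the cases with advantage $1/3-o(1)$. By Lemmas~\ref{lem:reg} and~\ref{lem:probe}, it needs more than $N^{1/6}/2\ge2^{d/7}$ queries.

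For (ii), apply Lemma~\ref{lem:red} with $S=2d$ and an inverse polynomial $\delta$. Samples from $\mu_i$ are obtained by rejection from $\gs$, and stopping after $d$ trials causes only an exponentially small error. For large $C$, a sampler with fewer than $2^{d/8}$ queries would distinguish the cases with $d^{O(1)}2^{d/8}<N^{1/6}$ probes. This contradicts Lemma~\ref{lem:probe}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyp} and Corollary~\ref{cor}}

The notation of Section~\ref{sec:construction} is no longer in force. Let $G(z)=2\sum_i\log\cosh(z_i/2)$, and let $\Xi$ denote a random vector with density proportional to $e^{-G}$. Its coordinates are independent logistic variables, so its Poincar\'e constant is $O(1)$. Moreover, $|\partial_iG|\le1$ and $0\preceq\nabla^2G\preceq I$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hyp}}]
Let $d=2n$. We build measures of radius $O(\sqrt n)$, and divide all lengths by $\sqrt n$ at the end. Let $R$ be a large absolute constant, fixed in Step 3.

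\emph{Step 1. The family.} By a volume argument, the ball of radius $20\sqrt n$ in $\RR^n$ contains points $a_1,\dots,a_{2^n}$ at mutual distances at least $10\sqrt n$. Fix a smooth $\tau:\RR\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[16,\infty)$. For any $s_1,\dots,s_{2^n}\in\{\pm1\}^n$, set
\[
\Psi(y)=R\sum_j\tau\big(|y-a_j|^2/n\big)\,s_j.
\]
The terms have disjoint supports. Hence $\Psi$ is $O(R)$-Lipschitz, and its second derivatives in unit directions have norm $O(R/\sqrt n)$.

Let $J$ be a uniform index and $Z$ a standard Gaussian vector. Let $T$ equal $1$ with probability $1-R^{-2}$, and be uniform on $[0,1]$ otherwise. Take $J,Z,T,\Xi$ independent, and put $Y=Ta_J+Z$. We define
\[
\mu_1=\mathcal N(0,R^2I_d),\qquad\mu_2=\operatorname{law}\big(Y,\Psi(Y)+\Xi\big).
\]
Then $V_2(y,y')=V_0(y)+G(y'-\Psi(y))$, where $e^{-V_0}$ is the density of $Y$. We have $\nabla^2V_0(y)=I-\operatorname{Cov}(Ta_J\,|\,Y=y)$. Since $|\nabla G|\le\sqrt n$, the second term of $V_2$ has Hessian $O(1)$. Thus
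\begin{equation}\label{eq:hess}
-O(n)I\preceq\nabla^2V_2\preceq O(1)I.
\end{equation}
The gradient $\nabla_{y'}V_2(y,0)=-\tanh(\Psi(y)/2)$ reveals $\Psi(y)$, and the law of $Y$ is the same throughout the family. So one query gives an exact sample. For smooth $u$,
\[
\operatorname{Var}u(Ta_J)\le\EE\big(u(Ta_J)-u(0)\big)^2\le400n\,\EE\int_0^1|\nabla u(ta_J)|^2\Di t\le400R^2n\,\EE|\nabla u(Ta_J)|^2.
\]
As $\mu_2$ is an $O(1)$-Lipschitz image of $(Ta_J,Z,\Xi)$, we get $C_P(\mu_2)=O(n)$.

\emph{Step 2. The variance inequality.} The theorem of \citet{Caf} states that if $\nabla^2V\preceq L_0I$, the Brenier map from $e^{-V}$ to $\mathcal N(0,R^2I)$ is $R\sqrt{L_0}$-Lipschitz. By \eqref{eq:hess}, the Brenier map $\nabla\psi$ from $\mu_2$ to $\mu_1$ is $L$-Lipschitz with $L=O(1)$.

We now argue as in \citet{CMRS}. Let $\phi_2$ be the convex conjugate of $\frac12\psi+\frac14|\cdot|^2$, and let $\phi_1=|\cdot|^2-\phi_2$. Then $\phi_2$ is $2/(1+L)$-strongly convex, $\phi_1$ is convex, and $\nabla\phi_i$ pushes $b$ to $\mu_i$. If $(X,X_i)$ is an optimal coupling of $\nu$ and $\mu_i$, then
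\[
\tfrac12W_2^2(\nu,\mu_i)=\int\big(\tfrac12|\cdot|^2-\phi_i\big)\Di\nu+\int\big(\tfrac12|\cdot|^2-\phi_i^*\big)\Di\mu_i+\EE\big[\phi_i(X)+\phi_i^*(X_i)-X\cdot X_i\big].
\]
Sum over $i$. The first terms cancel, and the second do not depend on $\nu$. The last terms are nonnegative and vanish for $\nu=b$. For $i=2$, the last term is at least $\EE|X-\nabla\phi_2^*(X_2)|^2/(1+L)$, and $\nabla\phi_2^*(X_2)\sim b$. So the variance inequality holds with constant $1/(1+L)$.

\emph{Step 3. The lower bound.} We have $\Psi(Y)=Rs_J$ unless $T<1$ or $|Z|>2\sqrt n$. For large $n$, this exception has probability at most $2R^{-2}$. It follows that
\[
W_2\big(\mu_2,\operatorname{law}(0,Rs_J)\big)\le C_0\sqrt n,
\]
where $C_0\ge1$ does not depend on $R$. Fix $R=20C_0$. Also,
\[
W_2^2\big(\mu_1,\operatorname{law}(0,Rs_J)\big)=R^2(3n-2m),
\]
where $m$ is the largest value of $\EE\,X\cdot s_J$ over couplings with $X\sim\mathcal N(0,I_n)$.

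We use the usual birthday argument. In the first case, let $j\mapsto s_j$ be a uniformly random bijection. Then $m=n\sqrt{2/\pi}$, and $W_2(\mu_1,\mu_2)\le1.25R\sqrt n$. In the second case, draw a list of $\lfloor2^{n/8}\rfloor$ independent uniform sign vectors, and choose each $s_j$ independently from the list. The bound on the maximum of Gaussian variables gives $m\le n\sqrt{\ln2}/2$, so $W_2(\mu_1,\mu_2)\ge1.41R\sqrt n$.

A query depends on at most one $s_j$. In both cases, the values at $Q$ distinct, adaptively chosen indices are within $O(Q^22^{-n/8})$ in total variation of independent uniform vectors. Distinguishing the cases thus takes $\Omega(2^{n/16})$ queries. On the other hand, apply Lemma~\ref{lem:red} with $S=O(n)$ and a small constant $\delta$. If $c$ is small, $O(1)$ runs of a sampler with error $c\sqrt n$, and $O(1)$ further queries, distinguish the cases. Such a sampler needs $\Omega(2^{d/32})$ queries. Dividing lengths by $\sqrt n$ gives (i)--(iii).
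\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
We use the error bound of \citet[Proposition 2]{DLLT}, and include a short derivation. Let $\sigma^2=\mathcal B(b)=O(1)$, so that $F^\alpha(\gamma)\le\sigma^2+\varepsilon_0$. Let $\hat b$ be the law of the midpoint under $\gamma$. The inequality $W_2^2(\nu,\mu)\le2C_P(\mu)\chi^2(\nu\,|\,\mu)$ of \citet{Liu} and the triangle inequality give
\[
\sqrt{\mathcal B(\hat b)}\le\Big(\frac14\int|x_1-x_2|^2\Di\gamma\Big)^{1/2}+\Big(\frac12\sum_iW_2^2(\gamma_i,\mu_i)\Big)^{1/2}\le\sqrt{\sigma^2+\varepsilon_0}\,\big(1+\sqrt{2C/\alpha}\big).
\]
By the variance inequality, $W_2^2(\hat b,b)=O(\varepsilon_0+\alpha_0^{-1/2})$. This is at most $c^2$ for suitable $\varepsilon_0$ and $\alpha_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

We use the theorem of \citet{Has}, with the degree reduction of \citet{Tre}. Consider systems of $m$ equations $\prod_{a\in e}x_a=s_e$ in $n\le3m$ variables $x_a\in\{\pm1\}$, each equation involving three variables. For every $\delta>0$ there is $D$ such that the following problem is NP-hard under randomized reductions. Given a system in which each variable occurs at most $D$ times, decide whether some assignment satisfies at least $(1-\delta)m$ equations, or every assignment violates at least $m/3$.

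Let $d=n+m$. Let $X\sim\mathcal N(0,I_n)$, and let $\Xi\in\RR^m$ be an independent logistic vector. Set $\Psi_e(x)=\prod_{a\in e}\tanh(x_a/\delta)$, and define
\[
\mu_1=\operatorname{law}\big(\delta X,\ \Psi(X)+\delta\Xi\big),\qquad\mu_2=\operatorname{law}\big(\delta X,\ (s_e\Psi_e(X))_e+\delta\Xi\big).
\]
Both measures are Lipschitz images of $(X,\Xi)$, with constants depending only on $D$ and $\delta$. The first has potential $|x|^2/(2\delta^2)+G((y-\Psi(x/\delta))/\delta)$, and the second is analogous. Each potential is a sum of terms with bounded second derivatives. Each term involves at most four coordinates, and each coordinate appears in at most $D+1$ terms. The Poincar\'e constants and the Hessians are therefore bounded by some $\kappa(D,\delta)$.

Suppose that an assignment $x^\star$ satisfies at least $(1-\delta)m$ equations. Couple the measures by using $(X,\Xi)$ for $\mu_1$ and $((x^\star_aX_a)_a,\Xi)$ for $\mu_2$. The coordinates of the satisfied equations then agree, so
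\[
W_2^2(\mu_1,\mu_2)\le4\delta^2n+4\delta m=O(\delta m).
\]

Suppose instead that every assignment violates at least $m/3$ equations. Replace $\tanh(X_a/\delta)$ by $\operatorname{sign}X_a$, and drop the terms $\delta X$ and $\delta\Xi$. This moves each measure by $O(\sqrt{\delta m})$ in $W_2$. For any sign vectors $x,x'$, the vectors $(\prod_{a\in e}x_a)_e$ and $(s_e\prod_{a\in e}x'_a)_e$ differ exactly on the equations violated by $(x_ax'_a)_a$. Hence, for small $\delta$,
\[
W_2(\mu_1,\mu_2)\ge2\sqrt{m/3}-O(\sqrt{\delta m})\ge\sqrt m.
\]

Taking $\delta$ small in terms of $A$ proves the first claim. For the second, note that $d\le4m$, that the fourth moments are $O(d^2)$, and that both marginals can be sampled to any inverse polynomial accuracy in polynomial time. The estimator of Lemma~\ref{lem:red} then turns a sampler with error $c\sqrt d$ into a polynomial-time test between the two cases.\qed

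\end{document}
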